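\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Weak Convergence of the Reversible Jump Algorithm\\ from Donsker's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reversible jump algorithm samples a model and its parameters together. \citet{GBD} showed that, for a family of nested product targets, the rescaled model indicator and the first parameter converge weakly to two independent Langevin diffusions. We give a short and complete proof of their theorem. From the random numbers used by the sampler we build a random walk whose steps are exactly independent, with a law that does not depend on the dimension. The sampler is this walk plus a drift and a vanishing error, so the theorem follows from Donsker's theorem and Gronwall's inequality. The proof needs no generator, Dirichlet form, tightness estimate or martingale central limit theorem, and it dispenses with two of the original hypotheses.
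\end{abstract}

\section{Introduction}

The efficiency of a Markov chain Monte Carlo method depends on how its proposals are tuned. One way to choose the tuning is to let the dimension grow, identify a limiting diffusion, and make that diffusion as fast as possible. \citet{RGG} did this for the random walk Metropolis (RWM) algorithm on product targets and found the optimal acceptance rate $0.234$.

The reversible jump (RJ) algorithm of \citet{Green} also moves between models of different dimensions. \citet{GBD} obtained a joint diffusion limit for its model indicator and its first parameter. Their proof uses the convergence theory for generators in \citet[Chapter~4]{EK} and a theorem on cores. Their article treats the model switches. For the parameter updates, which are handled as in \citet{RGG}, and for the remaining hypotheses of the convergence theorems, it refers to the thesis of \citet{Thesis}.

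Other proofs are available for the RWM algorithm alone. \citet{DLMR} prove tightness and then identify the limit points through a martingale problem, which lets them treat nonsmooth targets. \citet{ZBK} use Mosco convergence of Dirichlet forms and obtain an infinite-dimensional limit. \citet{DSZ} give a simple derivation of limiting acceptance rates and squared jumping distances, which are one-step quantities. The approach closest to ours is that of \citet{MPS}. They split the chain into a drift and a martingale, estimate conditional covariances, apply a martingale central limit theorem, and conclude by continuity of the map from the noise to the solution. We borrow this last step.

Our simplification is that the noise can be taken to be an ordinary random walk. To first order, the log acceptance ratio sees the Gaussian proposal only through its component along the gradient of the log target. That direction depends on the history of the chain, but the component is a standard normal variable independent of the history. Using it in the acceptance test produces steps that are exactly independent and identically distributed (i.i.d.) and that are close in $L^2$ to the steps of the sampler. Donsker's theorem then gives the Brownian limit and the independence of its components at once, and Doob's inequality removes the difference. A single approximation of the acceptance ratio, in probability and with no rate, serves for both the noise and the drift.

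Several ingredients are known. \citet{PS} use the component along the gradient to couple two RWM chains with each other. The expansion of the log acceptance ratio goes back to \citet{RGG}. Computing the drift by Gaussian integration by parts appears in \citet[Appendix~A.5 of the arXiv version]{STG}. Proposition~\ref{prop_score} collects known properties of densities with a Lipschitz score; see \citet[Section~4.2]{Negrea}. To our knowledge, the reduction of the diffusion limit to one fixed i.i.d.\ walk is new.

Section~\ref{sec_context} describes the sampler, Section~\ref{sec_results} states the theorem and Section~\ref{sec_conclusion} comments on the method. The theorem is proved in Section~\ref{sec_proof} from one-step estimates established in Section~\ref{sec_lemmas}. Two elementary facts about the target are proved in Section~\ref{sec_props}. We use no result from the papers above without proof.

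\section{Sampling Context}\label{sec_context}

For $n\geq 7$, put $N:=\lfloor\sqrt n\log n\rfloor$ and $r_k:=(k-N/2)/\sqrt n$. The target is
\[
 \pi_n(k,x):=p_n(k)\prod_{i=1}^{n+k}f(x_i),\qquad k\in\{1,\ldots,N\},\quad x\in\re^{n+k}.
\]
Here $f$ is a strictly positive probability density on $\re$ whose score $s:=(\log f)'$ exists and is Lipschitz, with constant $M$. The probability mass function $p_n$ is determined by
\[
 \rho_k:=\frac{p_n(k+1)}{p_n(k)}=
 \begin{cases}
  1-r_k/\sqrt n & \text{if } r_k\geq0,\\
  (1+r_k/\sqrt n)^{-1} & \text{if } r_k<0,
 \end{cases}
 \qquad 1\leq k<N.
\]
This is the distribution of \citet{GBD}, with both parities of $N$ written in one formula. We set $\rho_N:=0$. Since $|r_k|\leq(\log n)/2\leq\sqrt n/2$, we have $\rho_k\leq2$, and
\begin{equation}\label{eqn_rho}
 \rho_k=1-\frac{r_k}{\sqrt n}+O\Big(\frac{\log^2n}{n}\Big)\qquad\text{uniformly in }1\leq k<N.
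\end{equation}

The sampler is specified by constants $\ell>0$, $0<\tau<1$ and $A\geq2$, and by a strictly positive density $q$ with $f/q\leq A/2$. Put $w:=f/(Aq)$ and $c_1:=(1-\tau)/(A+1)$. At each iteration, the following variables are drawn independently of one another and of the past:
\begin{itemize}
 \item a move type $J$, equal to $1,2,3$ with probabilities $\tau,\ Ac_1,\ c_1$;
 \item a uniform variable $U$ on $(0,1)$, a variable $V\sim q$, and standard normal variables $W_1,W_2,\ldots$
\end{itemize}
From the state $(K,X)$, whose parameter vector has dimension $d:=n+K$, the chain moves as follows.
\begin{enumerate}
 \item If $J=1$ and $U\leq e^L$, it moves to $(K,Y)$, where
 \[
  Y_i:=X_i+\frac{\ell W_i}{\sqrt d},\qquad L:=\sum_{i=1}^d\log\frac{f(Y_i)}{f(X_i)}.
 \]
 \item If $J=2$ and $U\leq\rho_Kw(V)$, it moves to $(K+1,(X,V))$.
 \item If $J=3$, $K>1$ and $U\leq1/(\rho_{K-1}w(X_d))$, it moves to $(K-1,(X_1,\ldots,X_{d-1}))$.
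\end{enumerate}
In all other cases it stays where it is. Because $\rho_kw\leq1$, the test on $U$ in the third move always succeeds. Note also that $\E[w(V)]=1/A$, and that $n/d\to1$ uniformly in $K$.

The first move is a Metropolis step, and the other two satisfy the detailed balance equation
\[
 \pi_n(k,x)\,Ac_1\,q(v)\,\rho_kw(v)=c_1\,\pi_n(k+1,(x,v)).
\]
Hence $\pi_n$ is invariant. We write $(K(m),X(m))$ for the state after $m$ iterations and always assume that $(K(0),X(0))\sim\pi_n$.

The following proposition shows that the constants in the limit are well defined. The derivative $s'$ exists almost everywhere, with $|s'|\leq M$.

\begin{prop}\label{prop_score}
If $X_1\sim f$, then $s(X_1)$ has finite moments of all orders. Moreover, $\Upsilon:=\E[s(X_1)^2]$ is positive and $\E[s'(X_1)]=-\Upsilon$.
\end{prop}
\begin{proof} See Section~\ref{sec_props}. \end{proof}

\section{Weak Convergence Results}\label{sec_results}

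The process under study consists of the rescaled model indicator and the first parameter, run at $n$ iterations per unit of time:
\[
 S(m):=\big(r_{K(m)},X_1(m)\big),\qquad Z^n(t):=S(\lfloor nt\rfloor),\quad t\geq0.
\]
We first describe the law of its first component at a fixed time.

\begin{prop}\label{prop_model}
If $K\sim p_n$, then $r_K$ converges in distribution to $\mathcal N(0,1)$, and $\sqrt n\,\Prob(K\in\{1,N\})\to0$.
\end{prop}
\begin{proof} See Section~\ref{sec_props}. \end{proof}

Let $\Phi$ be the standard normal distribution function, and put
\[
 \sigma:=\ell\sqrt\Upsilon,\qquad c_2:=\tau\ell^2\,\Phi(-\sigma/2).
\]

\begin{thm}\label{thm_main}
In the context of Section~\ref{sec_context}, $Z^n$ converges weakly as $n\to\infty$, in the Skorokhod topology on paths $[0,\infty)\to\re^2$, to the solution $Z=(Z_1,Z_2)$ of
\begin{align*}
 dZ_1(t)&=-c_1Z_1(t)\,dt+\sqrt{2c_1}\,dB_1(t), & Z_1(0)&\sim\mathcal N(0,1),\\
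 dZ_2(t)&=c_2\,s(Z_2(t))\,dt+\sqrt{2c_2}\,dB_2(t), & Z_2(0)&\sim f,
\end{align*}
where $Z_1(0)$, $Z_2(0)$ and the Wiener processes $B_1$, $B_2$ are independent. In particular, $Z_1$ and $Z_2$ are independent.
\end{thm}
\begin{proof} See Section~\ref{sec_proof}. \end{proof}

\begin{remark}
This is Theorem~1 of \citet{GBD}, where it is also assumed that $f\in\mathcal C^2(\re)$ and that $\E[s(X_1)^4]<\infty$. We use neither assumption. By Proposition~\ref{prop_score}, the second one is automatic.
\end{remark}

\section{Conclusion}\label{sec_conclusion}

The coefficients in Theorem~\ref{thm_main} have a direct meaning in our proof. The numbers $2c_1$ and $2c_2$ are the step variances of a planar random walk that accompanies the sampler. This walk never moves in both coordinates at once, which is why the limiting components are independent. The construction relies on the rotational invariance of Gaussian proposals and, like the original theorem, on a stationary start.

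\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

Let $\F_m$ be generated by the initial state and the draws of the first $m$ iterations. Variables attached to the move from time $m$ to time $m+1$ carry the index $m$. By stationarity their joint law does not depend on $m$, so we drop the index when only one move is involved. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

\subsection{The Accompanying Random Walk}

The rescaled step $\Delta(m):=\sqrt n\,(S(m+1)-S(m))$ has components
\begin{align*}
 \Delta_1&=\ind\{J=2,\ U\leq\rho_Kw(V)\}-\ind\{J=3,\ K>1\},\\
 \Delta_2&=\sqrt{n/d}\;\ell W_1\,\ind\{J=1,\ U\leq e^L\}.
\end{align*}
Let $(u_2,\ldots,u_d)$ be the unit vector in the direction of $(s(X_2),\ldots,s(X_d))$, taken to be $(1,0,\ldots,0)$ if the latter vector is zero. Put
\[
 \zeta:=\sum_{i=2}^du_iW_i,\qquad G:=\sigma\zeta-\frac{\sigma^2}{2},
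\]
and define the step $\xi=(\xi_1,\xi_2)$ of the accompanying walk by
\begin{align*}
 \xi_1&:=\ind\{J=2,\ U\leq w(V)\}-\ind\{J=3\},\\
 \xi_2&:=\ell W_1\,\ind\{J=1,\ U\leq e^G\}.
\end{align*}
Given $\F$, the unit vector $u$ is fixed, so $\zeta$ is standard normal and independent of $(J,U,V,W_1)$. Thus $\xi(m)$ is independent of $\F_m$, and it is $\F_{m+1}$-measurable. It follows that
\begin{center}
 \emph{$\xi(0),\xi(1),\ldots$ are i.i.d.\ and independent of $S(0)$, and their law does not depend on $n$.}
\end{center}

Put $\psi(x):=e^x\ind\{x<0\}$. The density $\gamma$ of $G$ satisfies $e^x\gamma(x)=\gamma(-x)$, so
\begin{equation}\label{eqn_psi}
 \E[\psi(G)]=\Prob(G>0)=\Phi(-\sigma/2),\qquad \Prob(U\leq e^G)=2\Phi(-\sigma/2).
\end{equation}
The variable $\xi_1$ takes each of the values $\pm1$ with probability $c_1$. The two factors $\ell W_1$ and $\ind\{J=1,\ U\leq e^G\}$ of $\xi_2$ are independent, and $\xi_1\xi_2=0$. Therefore $\xi$ has mean zero and covariance matrix $\Sigma:=\operatorname{diag}(2c_1,2c_2)$.

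Donsker's theorem states that, for i.i.d.\ centred vectors with a finite covariance matrix $\Sigma$,
\begin{equation}\label{eqn_donsker}
 \Xi^n(\cdot):=\frac1{\sqrt n}\sum_{m<\lfloor n\,\cdot\,\rfloor}\xi(m)\ \Rightarrow\ \Sigma^{1/2}B
\end{equation}
in the Skorokhod topology, where $B$ is a standard Wiener process \citep[Section~4.3]{Whitt}. This is the only functional limit theorem we use.

\subsection{Proof of the Convergence of the Paths}

Let $b(z):=(-c_1z_1,\ c_2s(z_2))$, which is Lipschitz with some constant $C$. Put
\[
 D:=\Delta-\xi-\E[\Delta\mid\F],\qquad H:=\sqrt n\,\E[\Delta\mid\F]-b(S).
\]
Lemmas~\ref{lem_noise} and~\ref{lem_drift} below show that $\|\Delta-\xi\|_2\to0$ and $\|H\|_1\to0$. Since $\E[\xi\mid\F]=0$, the variable $D$ is $\Delta-\xi$ minus its conditional mean. So the $D(m)$ are martingale differences, and $\|D\|_2\leq\|\Delta-\xi\|_2\to0$.

Summing the identity $\Delta/\sqrt n=(\xi+D)/\sqrt n+(b(S)+H)/n$ over $m<\lfloor nt\rfloor$ gives
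\begin{equation}\label{eqn_integral}
 Z^n(t)=S(0)+\Xi^n(t)+\varepsilon^n(t)+\int_0^tb(Z^n(v))\,dv,
\end{equation}
where
\[
 \varepsilon^n(t):=\frac1{\sqrt n}\sum_{m<\lfloor nt\rfloor}D(m)+\frac1n\sum_{m<\lfloor nt\rfloor}H(m)-\frac{nt-\lfloor nt\rfloor}{n}\,b(S(\lfloor nt\rfloor)).
\]
Fix $T>0$. We apply Doob's $L^2$ inequality to the first term and the triangle inequality to the second, and we bound the third by $n^{-1}(\sum_{m\leq nT}|b(S(m))|^2)^{1/2}$. By stationarity,
\begin{equation}\label{eqn_error}
 \E\Big[\sup_{t\leq T}|\varepsilon^n(t)|\Big]\leq2\sqrt T\,\|D\|_2+T\|H\|_1+\frac{\sqrt{nT+1}}{n}\,\|b(S)\|_2\longrightarrow0,
\end{equation}
because $\|b(S)\|_2\leq c_1\log n+c_2\sqrt\Upsilon$.

The variables $r_{K(0)}$ and $X_1(0)\sim f$ and the process $\Xi^n$ are independent. Proposition~\ref{prop_model}, \eqref{eqn_donsker} and \eqref{eqn_error} therefore give
\[
 y^n:=S(0)+\Xi^n+\varepsilon^n\ \Rightarrow\ Z(0)+\Sigma^{1/2}B.
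\]
For a c\`adl\`ag path $y$, Picard iteration gives a unique solution $z=\Psi(y)$ of $z(t)=y(t)+\int_0^tb(z(v))\,dv$, and shows that $\Psi$ is measurable. By Gronwall's inequality,
\[
 \sup_{t\leq T}|\Psi(y)(t)-\Psi(\tilde y)(t)|\leq e^{CT}\sup_{t\leq T}|y(t)-\tilde y(t)|.
\]
Skorokhod convergence to a continuous path is the same as locally uniform convergence, so $\Psi$ is continuous at every continuous path. By \eqref{eqn_integral} and the continuous mapping theorem,
\[
 Z^n=\Psi(y^n)\ \Rightarrow\ \Psi\big(Z(0)+\Sigma^{1/2}B\big)=Z.
\]
Each $Z_i$ is a function of $(Z_i(0),B_i)$ alone, so the two components are independent. \qed

\section{Results Used in the Proof of Theorem~\ref{thm_main}}\label{sec_lemmas}

The three lemmas concern one move from a state $(K,X)\sim\pi_n$. Limits are taken as $n\to\infty$.

\begin{lemma}\label{lem_ratio}
$L-G\to0$ in probability.
\end{lemma}

\begin{proof}
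Given $K$, the $X_i$ are i.i.d.\ with density $f$, and the law of $L-G$ depends only on $d$. As $d>n$, it is enough to treat a deterministic $d\to\infty$.

Let $x$ be a point where $s$ is differentiable. Integrating $s$ from $x$ to $x+t$ gives
\[
 \log\frac{f(x+t)}{f(x)}=ts(x)+\frac{t^2}{2}s'(x)+t^2\eta(x,t),
\]
with $|\eta(x,t)|\leq M$ and $\eta(x,t)\to0$ as $t\to0$. Hence, almost surely,
\[
 L=\frac{\ell s(X_1)W_1}{\sqrt d}
 +\ell\Big(\frac1d\sum_{i=2}^ds(X_i)^2\Big)^{1/2}\zeta
 +\frac{\ell^2}{2d}\sum_{i=1}^ds'(X_i)W_i^2
 +\frac{\ell^2}{d}\sum_{i=1}^dW_i^2\,\eta\Big(X_i,\frac{\ell W_i}{\sqrt d}\Big).
\]
The first term tends to $0$. By the law of large numbers and Proposition~\ref{prop_score}, the coefficient of the standard normal variable $\zeta$ tends to $\sigma$ and the third term tends to $-\sigma^2/2$, both in probability. The last term has $L^1$ norm at most $\ell^2\E[W_1^2|\eta(X_1,\ell W_1/\sqrt d)|]$, which tends to $0$ by dominated convergence.
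\end{proof}

\begin{lemma}\label{lem_noise}
$\|\Delta-\xi\|_2\to0$.
\end{lemma}

\begin{proof}
By \eqref{eqn_rho} and Proposition~\ref{prop_model},
\[
 \E[(\Delta_1-\xi_1)^2]=c_1\E|\rho_K-1|+c_1\Prob(K=1)\longrightarrow0.
\]
The tests $U\leq e^L$ and $U\leq e^G$ disagree with probability
\[
 \E\big|(1\wedge e^L)-(1\wedge e^G)\big|\leq\E\big[1\wedge|L-G|\big],
\]
which tends to $0$ by Lemma~\ref{lem_ratio}. Since $n/d\to1$, it follows that $\Delta_2-\xi_2\to0$ in probability. The bound $|\Delta_2-\xi_2|\leq\ell|W_1|$ then gives convergence in $L^2$.
\end{proof}

\begin{lemma}\label{lem_drift}
$\|H\|_1\to0$, where $H=\sqrt n\,\E[\Delta\mid\F]-b(S)$.
\end{lemma}

\begin{proof}
The first component is
\[
 H_1=c_1\big(\sqrt n\,(\rho_K-\ind\{K>1\})+r_K\big).
\]
By \eqref{eqn_rho}, it is uniformly $O(\log^2n/\sqrt n)$ when $1<K<N$. It is always at most $3\sqrt n$ in absolute value. So $\|H_1\|_1\to0$ by Proposition~\ref{prop_model}.

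For the second component, view $1\wedge e^L$ as a function $h$ of $W_1$, with the other variables fixed. It is bounded and locally Lipschitz, and $h'(W_1)=\ell d^{-1/2}s(Y_1)\psi(L)$ almost everywhere. (Where $L\geq0$, the function $h$ is at its maximum, so its derivative vanishes if it exists.) This derivative grows at most linearly. Gaussian integration by parts, $\E[W_1h(W_1)]=\E[h'(W_1)]$, gives the exact formula
\[
 \sqrt n\,\E[\Delta_2\mid\F]=\frac{\tau\ell n}{\sqrt d}\,\E[W_1(1\wedge e^L)\mid\F]=\tau\ell^2\,\frac nd\,\E[s(Y_1)\psi(L)\mid\F].
\]
By \eqref{eqn_psi}, we also have $c_2s(X_1)=\tau\ell^2\,\E[s(X_1)\psi(G)\mid\F]$. We subtract, and use $0\leq\psi\leq1$ and the Cauchy--Schwarz inequality:
\[
 \frac{\|H_2\|_1}{\tau\ell^2}\leq\E|s(Y_1)-s(X_1)|+\sqrt\Upsilon\,\Big\|\frac nd\,\psi(L)-\psi(G)\Big\|_2.
\]
The first term is at most $M\ell/\sqrt n$. The second tends to $0$ by Lemma~\ref{lem_ratio}, because $n/d\to1$, $\psi$ is bounded and continuous away from $0$, and $G$ has a fixed law with no atom at $0$.
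\end{proof}

\section{Proofs of Propositions~\ref{prop_score} and~\ref{prop_model}}\label{sec_props}

\begin{proof}[Proof of Proposition~\ref{prop_score}]
The Lipschitz condition gives $f(x+t)\geq f(x)\exp\{ts(x)-Mt^2/2\}$. Integrating in $x$ with $t=\pm1$ yields $\E[e^{\pm s(X_1)}]\leq e^{M/2}$, so all moments are finite. Thus the locally Lipschitz function $f'=sf$ and its derivative $(s'+s^2)f$ are both integrable. This forces $f'(x)\to0$ as $x\to\pm\infty$, whence $\int(s'+s^2)f=0$. Finally, $\Upsilon=0$ would make $f$ constant, which is impossible for a density on $\re$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_model}]
Let $\varphi$ be the standard normal density, so that
\[
 \log\frac{\varphi(r_{k+1})}{\varphi(r_k)}=-\frac{r_k}{\sqrt n}-\frac1{2n}.
\]
By \eqref{eqn_rho}, the quantity $\log(p_n(k)/\varphi(r_k))$ changes by $O(\log^2n/n)$ from one value of $k$ to the next. It therefore changes by $O(\log^3n/\sqrt n)=o(1)$ over all of $\{1,\ldots,N\}$. Hence, for some constants $\kappa_n$,
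\[
 p_n(k)=(1+o(1))\,\kappa_n\,\frac{\varphi(r_k)}{\sqrt n}\qquad\text{uniformly in }k.
\]
The $r_k$ form a grid of mesh $1/\sqrt n$ with $r_1\to-\infty$ and $r_N\to\infty$, and $\varphi$ is monotone on each half-line. So the Riemann sums $n^{-1/2}\sum_{k:\,r_k\leq z}\varphi(r_k)$ converge to $\Phi(z)$ for every $z\in(-\infty,\infty]$. Taking $z=\infty$ shows that $\kappa_n\to1$. Taking $z$ finite then shows that $\Prob(r_K\leq z)\to\Phi(z)$. Lastly, $\sqrt n\,\Prob(K\in\{1,N\})=(1+o(1))(\varphi(r_1)+\varphi(r_N))\to0$.
\end{proof}

\end{document}
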